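# A Sector Constraint Can Trap the Difference Map for Coded-Aperture Phasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one random mask and a sector constraint, every fixed point of the Difference Map (DM) yields the true object with high probability. We ask whether the map has false cycles. For every rank-2 nonnegative object and almost every mask, it is proved that the Douglas-Rachford (DR) algorithm and the Hybrid-Projection-Reflection (HPR) algorithm with β > 0 have an open set of points of period two. On this set the object estimate is zero. Stable two-cycles also exist for an explicit range of other DM parameters. They exist for complex objects in any sector of opening less than π, provided the zero-padding is as wide as the object in one direction. Finally, under the positivity or quadrant constraint, HPR with 0.8 ≤ β < 1, started from random Fourier phases, is trapped after four steps with probability close to one, once the number of samples is a large multiple of the seventh power of the number of pixels.

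## 1. Introduction

An iterative phasing algorithm can fail by settling on a wrong image or by not settling at all. A random mask is a good remedy for the first failure. One coded diffraction pattern determines a sector-constrained object with high probability [1], and Fannjiang [2] deduced that the fixed points of Elser's Difference Map [3] then yield only the true object. He suggested that the dynamics of the map may therefore be simple, and proposed HPR [4] and Elser's choice of parameters as candidates for a convergence analysis.

Later work has supported this view. Chen and Fannjiang [5] proved local geometric convergence of DR, analyzed without the sector constraint, and observed global convergence numerically. Fannjiang and Zhang [6] described the fixed-point set in detail. The negative results that we know concern other problems. DR can cycle for simple non-convex sets in low dimension [7–9], and Noll [10] transferred an example of non-convergence to phase retrieval by designing a special prior constraint. Stagnation without a mask is studied in [11]. We know of no proof of failure on a set of positive measure with a random mask and the usual constraints.

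In the present work we ask whether the mask, having removed the false fixed points, also removes the false *cycles*. It does not. A shifted copy of the masked object still fits the data, and it can be hidden in the zero-padding. There the iteration reverses its sign at every step, much as a subgradient method with constant step oscillates about the minimum of |x|. Without the sector constraint this oscillation is unstable for HPR with β < 1. The sector projection, however, vanishes on an open set, and we show that the oscillation can be moved into that set. Thus the constraint that secures uniqueness also creates a trap.

Theorem 1 establishes the trap, even at the minimal sampling rate of [2]. In particular, DR and HPR with positivity do not converge from almost every initial point. Theorem 2 shows that, with sufficiently fine sampling, a random-phase start falls into the trap.

## 2. Coded-aperture phasing

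The object $f$ lives on the frame $\mathcal N=\{0,\dots,N_1\}\times\{0,\dots,N_2\}$, with $N_1,N_2\ge2$. It is *rank-2* if its support is not contained in a line. The frame is padded to the periodic grid $\mathbb Z_{M_1}\times\mathbb Z_{M_2}$, where $M_j\ge 2N_j+1$. The *minimal grid* $M_j=2N_j+1$ is the one used in [2].

The mask $\mu$ has fixed nonzero moduli. Its phase factors $u(n)=\mu(n)/|\mu(n)|$ are independent and uniform on the unit circle. We identify an array $x$ on the padded grid with its masked transform
$$X(z)=\sum_n\mu(n)x(n)z^n,\qquad z\in\mathcal L=\{z:\ z_1^{M_1}=z_2^{M_2}=1\}.$$
The data are the values of $|F|$ on $\mathcal L$, which are almost surely nonzero. Norms and orthogonality refer to the real inner product
$$\langle X,X'\rangle=\frac1{|\mathcal L|}\operatorname{Re}\sum_{\mathcal L}\overline XX'=\operatorname{Re}\sum_n|\mu(n)|^2\,\overline{x(n)}x'(n).$$

Let $K$ be the cone of arrays that vanish off $\mathcal N$ and take values in the sector of phases $[-a\pi,b\pi]$. Throughout we assume
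$$0\le a+b<1 .$$
The case $a+b=0$ is normalized to $a=b=0$ and is the positivity constraint. The case $a+b=1/2$ is the quadrant constraint.

Let $V=K-K$, and let $P$ be the orthogonal projection onto $V$. Thus $P$ restricts an array to the frame and, in the case of positivity, takes the real part. The nearest-point map $P_o$ onto $K$ acts pixel by pixel, so it does not depend on the weights $|\mu|$. It satisfies $P_o=P_oP$. Put
$$K^+=\{p\in V:\ \langle p,g\rangle>0\ \text{ for all nonzero } g\in K\}.$$
This set is open in $V$, and it is nonempty because $a+b<1$. For positivity it consists of all strictly positive images. For $0<a+b\le1/2$ it contains all images with values in the open sector. We have
$$P_oX=0\quad\text{whenever}\quad PX\in-K^+. \tag{1}$$

We recall the uniqueness theorem for comparison. It is not used in the proofs.

**Proposition 1** [1]. *Let $f\in K$ be rank-2, with $S$ nonzero pixels. With probability at least $1-|\mathcal N|\,((a+b)/2)^{\lfloor S/2\rfloor}$, every $g\in K$ with $|G|=|F|$ on $\mathcal L$ is a unimodular multiple of $f$.*

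For complex objects we shall need room in the padding:

**(R)** For $j=1$ or $j=2$, the support of $f$ lies in at most $M_j-N_j-1$ consecutive lines $n_j=\text{const}$.

**Remark 1.** Condition (R) holds for every object if some $M_j\ge2N_j+2$, as when the array is doubled. On the minimal grid it says that one of the four border lines of the frame is blank.

## 3. Difference map

Let $P_mX=|F|X/|X|$, with any fixed choice of phase where $X=0$. In the parametrization of [2], the Difference Map is
$$\mathcal D=I+\beta\big[\mathcal E-P_m((1+\alpha_1)I-\alpha_1P_o)\big],\qquad \mathcal E=P_o((1+\alpha_2)P_m-\alpha_2I).$$
We call $\mathcal EX$ the *object estimate* and write $X_k=\mathcal D^kX_0$. HPR is the case $\alpha_1=0$, $\alpha_2=1/\beta$, and DR is HPR with $\beta=1$.

At a fixed point the estimate satisfies both constraints, so Proposition 1 identifies it with the object. Uniqueness of the fixed point is meant here in this sense, since the fixed arrays themselves can form a set of large dimension [6].

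Our main result is the following.

**Theorem 1.** *Let $f\in K$ be rank-2. If $a+b>0$, assume (R). Suppose $\beta>0$, $\alpha_1\ge0$ and*
$$\alpha_2<0\qquad\text{or}\qquad 2\alpha_1(1+\alpha_2)<\beta\alpha_2(1+\alpha_1). \tag{2}$$
*Then the following hold almost surely.*

*(i) There is a nonempty open set of initial arrays for which $\mathcal EX_k=0$ for all $k$ and $X_k$ converges geometrically to a cycle of period exactly two.*

*(ii) Let $\alpha_1=0<\alpha_2$. For every $p\in K^+$ and all sufficiently small $\varepsilon>0$, there is an $X_0$ with $PX_k=\varepsilon p$ for all $k$. Every array in a neighborhood of $X_0$ has period exactly two and object estimate zero.*

**Remark 2.** Condition (2) holds for DR and for HPR with every $\beta>0$. For Elser's choice $\alpha_2=1/\beta=1+\alpha_1$, the hypotheses on the parameters hold when $(\sqrt{17}-1)/4<\beta\le1$. The lower bound is about $0.781$.

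**Remark 3.** In (ii), an observer who displays only $PX_k$ or $P_oX_k$ sees a stationary image. Under positivity it can be a faint copy of any strictly positive picture, whatever the object is.

The proof rests on arrays that fit the data but are invisible to $P$. Call $Y$ a *ghost* if $|Y|=|F|$ on $\mathcal L$ and $PY=0$. Call it *regular* if, for every nonzero $G\in V$, neither $\operatorname{Re}(\overline YG)$ nor $\operatorname{Im}(\overline YG)$ vanishes identically on $\mathcal L$. The next proposition is proved in Section 4.

**Proposition 2.** *Let $f\in K$ be rank-2, and assume (R) if $a+b>0$. Then almost surely a regular ghost exists.*

**Proof of Theorem 1.** Fix a regular ghost $Y$ and define the orthogonal projection
$$\Pi G=iY\operatorname{Im}(G/Y).$$
If $t$ is a real, nowhere vanishing function on $\mathcal L$, the derivative of $P_m$ at $tY$ is $|t|^{-1}\Pi$.

Regularity has two consequences. First, $\Pi$ is injective on $V$. Second, the map $\tau\mapsto P(\tau Y)$ from $\mathbb R^{\mathcal L}$ to $V$ is onto, because any $G\in V$ orthogonal to its range has $\operatorname{Re}(\overline YG)=0$. Set
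$$\kappa=\frac{\alpha_1}{1+\alpha_1}\in[0,1),\qquad c=\frac{2\kappa(1+\alpha_2)}\beta .$$

*Step 1: the picture.* We choose $p\in V$ and an orthogonal projection $Q$ onto a subspace of $V$ such that
$$\alpha_2p-cP\Pi P_op\in K^+,\qquad \kappa P_o=\kappa Q\ \text{ near } p. \tag{3}$$
If $\alpha_2<0$, take any $p\in-K^+$ and $Q=0$. If $\alpha_1=0<\alpha_2$, take any $p\in K^+$ and $Q=0$.

In the remaining case, (2) says that $0<c<\alpha_2$. Since $P\Pi P_o$ is nonexpansive, the contraction principle shows that $\alpha_2I-cP\Pi P_o$ is a homeomorphism of $V$. The first condition in (3) therefore defines a nonempty open subset of $V$. Away from finitely many rays, the projection of $\mathbb C$ onto the sector is locally a linear orthogonal projection. For positivity the only exceptional real value is $0$. Any $p$ in that open set whose pixels avoid the exceptional values satisfies (3).

*Step 2: the cycle.* Let $L=I-\kappa Q$, and choose a real $\tau$ with $P(\tau Y)=Lp$. For small $\varepsilon>0$ put
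$$W_0=(\beta/2+\varepsilon\tau)Y,\qquad W_1=W_0-\beta Y,\qquad Z_j=W_j+\varepsilon\kappa Qp .$$
Then $PZ_j=\varepsilon p$ and $LZ_j=W_j$. Moreover,
$$P_mZ_j=(-1)^jY+\frac{2\varepsilon\kappa}{\beta}\Pi Qp+O(\varepsilon^2).$$
Since $PY=0$, we get, for $j=0,1$,
$$P\big((1+\alpha_2)P_mZ_j-\alpha_2Z_j\big)=-\varepsilon\,(\alpha_2p-cP\Pi P_op)+O(\varepsilon^2).$$
For small $\varepsilon$ this lies in $-K^+$. By (1), (3) and the positive homogeneity of $P_o$,
$$\mathcal EX=0,\qquad \mathcal DX=X-\beta P_mLX \tag{4}$$
for all $X$ near $Z_0$ or $Z_1$. In particular, $\mathcal D$ exchanges $Z_0$ and $Z_1$. Every step of (4) has length $\beta\|F\|$, so an orbit governed by (4) cannot converge to a point.

*Step 3: stability.* On the open set where $0<|W|<\beta|F|$ at every point of $\mathcal L$, the map $J=I-\beta P_m$ is smooth and satisfies
$$P_mJ=-P_m,\qquad J^2=I .$$
In the variable $W=LX$, the iteration (4) reads
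$$W'=J(W)+\beta\kappa\,e(W),\qquad e(W)=QP_mW. \tag{5}$$
If $Q=0$, this is the involution $J$, and every array near $Z_0$ has period two. This proves (ii), and also (i) when $Q=0$.

Otherwise $0<\kappa<1$. The derivative of $P_m$ at $\pm\beta Y/2$ is $(2/\beta)\Pi$. Hence
$$e(W')=-(I-2\kappa Q\Pi Q)\,e(W)+o(\|e(W)\|)\qquad\text{as } W\to\pm\beta Y/2 .$$
On the range of $Q$, the symmetric operator $Q\Pi Q$ has spectrum in $(0,1]$, so $I-2\kappa Q\Pi Q$ has norm less than one there. Thus there are constants $\rho<1$ and $C$, and a neighborhood $U$ of $\{\pm\beta Y/2\}$, all independent of $\varepsilon$, such that the map (5) satisfies
$$\|e(W')\|\le\rho\|e(W)\|,\qquad \|W''-W\|\le C\|e(W)\|\qquad(W\in U).$$
The second bound uses $J^2=I$.

Take $\varepsilon$ so small that $W_0,W_1\in U$. Since $e(W_0)=0$, the quantity $C\|e(W)\|/(1-\rho)$ tends to zero as $W\to W_0$. For $W$ close enough to $W_0$, induction shows that the even iterates stay within this distance of $W$ and the odd iterates stay near $W_1$. So (4) remains valid along the whole orbit. The even and odd iterates converge geometrically, and their limits form a two-cycle. ∎

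**Remark 4.** The sector is responsible for the stability. Drop it, so that $V$ consists of all complex arrays on the frame and $P_o=P$. HPR is then the Hybrid-Input-Output algorithm [12]. A regular ghost still gives the cycle $\{tY,(t-\beta)Y\}$ for each constant $t\in(0,\beta)$, and the derivative of $\mathcal D$ at $tY$ is
$$I-P+t^{-1}((1+\beta)P-\beta I)\Pi .$$
Since $\|\Pi G\|^2+\|\Pi(iG)\|^2=\|G\|^2$, the operator $P\Pi P$ has an eigenvector $G$ with eigenvalue $\lambda\in[1/2,1)$. The plane spanned by $G$ and $\Pi G$ is invariant under $P$ and $\Pi$, and the derivative has determinant $\lambda/t$ on it. Over one period the determinant is
$$\frac{\lambda^2}{t(\beta-t)}\ge\beta^{-2}.$$
These cycles are therefore linearly unstable for $\beta<1$.

## 4. Ghosts

We now prove Proposition 2. When there is room, we push the masked object into the padding, flush against the frame, and rotate the phase of each Fourier line separately. When there is no room, one pixel of the shifted object overlaps the frame, and we make that pixel imaginary.

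**Case 1: (R) holds.** By symmetry assume that it holds for $j=1$. Let the first and last nonzero columns of $f$ be $n_1=l$ and $n_1=l+d$. Then $d\ge1$ and
$$R=M_1-N_1-d-2\ge0 .$$
In this case $z$ denotes the first Fourier variable. For each $\zeta$ with $\zeta^{M_2}=1$ put
$$F_\zeta(z)=z^{-l}F(z,\zeta)=\sum_{j=0}^dc_jz^j,\qquad F^*_\zeta(z)=\sum_{j=0}^d\overline{c_j}\,z^{d-j}.$$
Almost surely the following hold:

(a) $c_0c_d\ne0$ for every $\zeta$.

(b) There is no $z\ne0$ for which the polynomial $F(z,\cdot)$ is identically zero.

(c) $F_\zeta$ and $F_\zeta^*$ are coprime for every $\zeta$.

Property (a) is clear. For (b), take the polynomials of two nonzero rows. The first has finitely many roots, and the second, which is independent of the first, vanishes at a given nonzero point with probability zero.

For (c), note that the $c_j$ are independent and rotation invariant. If only $c_0$ and $c_d$ are nonzero, (c) amounts to $|c_0|\ne|c_d|$. This holds almost surely, because one of the two columns contains at least two nonzero pixels. Otherwise write some nonzero middle coefficient as $c_j=|c_j|w$, and condition on everything but $w$. The resultant of $F_\zeta$ and $F^*_\zeta$ is a Laurent polynomial in $w$ whose coefficient of $w^d$ has modulus $|c_j|^d|c_0|^{d-j}|c_d|^j\ne0$. It therefore vanishes for only finitely many $w$.

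By (b), each root is shared by at most $N_2$ of the $M_2$ polynomials $F_\zeta$. Their least common multiple thus has degree at least $dM_2/N_2>2d$, hence at least $d+2$. Choosing greedily, we find at most three of them whose least common multiple already has degree at least $d+2$. Since $N_2\ge2$, we can fix a set $\mathcal I$ of $N_2+1$ values of $\zeta$ that includes these.

For unimodular numbers $\gamma_\zeta$, to be chosen below, set
$$Y(z,\zeta)=\gamma_\zeta\,z^{-d-1}F_\zeta(z).$$
This array occupies only the columns $M_1-d-1,\dots,M_1-1$, which lie in the padding. Hence $Y$ is a ghost.

Let $V_{\mathbb C}\supset V$ be the space of complex polynomials of bidegree at most $(N_1,N_2)$. It suffices to choose the $\gamma_\zeta$ so that $G\in V_{\mathbb C}$ and $\operatorname{Re}(\overline YG)=0$ imply $G=0$. The imaginary part is then handled by replacing $G$ with $iG$.

Suppose $\operatorname{Re}(\overline YG)=0$, and write $\overline G=z^{-N_1}\zeta^{-N_2}H$ on $\mathcal L$, with $H\in V_{\mathbb C}$. For every $\zeta$ we obtain
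$$w_\zeta\,z^RF_\zeta(z)H(z,\zeta)+w'_\zeta\,F^*_\zeta(z)G(z,\zeta)=0, \tag{6}$$
where $w_\zeta/w'_\zeta=\gamma_\zeta^2\zeta^{-N_2}$. The left side has degree at most $M_1-2$ and vanishes at $M_1$ points, so (6) is a polynomial identity in $z$. By (a) and (c), $G$ belongs to the subspace
$$\mathcal S=\{G\in V_{\mathbb C}:\ z^RF_\zeta \text{ divides } G(\cdot,\zeta)\text{ for every }\zeta\},$$
which does not depend on the $\gamma_\zeta$.

Now regard (6) as a complex linear system for independent unknowns $(G,H)\in\mathcal S\times V_{\mathbb C}$, with arbitrary complex parameters $w_\zeta,w'_\zeta$. Take $(w_\zeta,w_\zeta')=(1,0)$ for $\zeta\in\mathcal I$ and $(0,1)$ otherwise. Then $H$ vanishes on $N_2+1$ lines, so $H=0$. Also $G$ vanishes on at least $N_2$ lines outside $\mathcal I$. Hence
$$G(z,\zeta)=g(z)q(\zeta),\qquad \deg g\le N_1,$$
where $q$ has no zero in $\mathcal I$. Since $G\in\mathcal S$, the polynomial $g$ is divisible by $z^RF_\zeta$ for all $\zeta\in\mathcal I$. It therefore has a divisor of degree at least
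$$R+d+2=M_1-N_1>N_1,$$
and so $g=0$.

Some maximal minor of the system is thus a nonzero polynomial in the parameters. It is nonzero at some point where all $w_\zeta,w_\zeta'$ are unimodular. The corresponding $\gamma_\zeta$ give a regular ghost.

**Case 2: $a=b=0$ and (R) fails.** Now the grid is minimal and $f$ meets all four border lines. Write $N=(N_1,N_2)$ and $\mathbf 1=(1,1)$, and set
$$Y=\gamma z^{N+\mathbf 1}F,\qquad \gamma=i\,u(0)/u(N).$$
The cyclic shift by $N+\mathbf 1$ sends every pixel of the frame into the padding, except the corner $N$, which goes to $0$. By the choice of $\gamma$, the array of $Y$ is purely imaginary there. So $Y$ is a ghost.

Absorb $|\mu|$ into the real arrays $f$ and $g$. On $\mathcal L$ we have $z^{2N+2\cdot\mathbf 1}=z^{\mathbf 1}$. Hence the real or imaginary part of $\overline YG$ vanishes identically if and only if, with the corresponding sign,
$$\gamma^2z^{\mathbf 1}F\overline G\pm G\overline F=0\quad\text{on }\mathcal L. \tag{7}$$
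Since $f$ is rank-2, its support contains a pixel $n_*\notin\{0,N\}$. The support also contains a pixel $n'\neq n_*$ in the last row or the last column, because $n_*$ does not lie in both.

Condition on all mask phases except $w=u(n_*)$. The matrix of the linear system (7) for $g$ has the form $wA_1+A_0+w^{-1}A_{-1}$, where
$$z^{-n_*}A_1g=\gamma^2f(n_*)\sum_{n\ne n_*}\frac{g(n)}{u(n)}z^{\mathbf 1-n}\ \pm\ g(n_*)\sum_{n\ne n_*}\frac{f(n)}{u(n)}z^{-n}.$$
The character $z^{-n'}$ does not occur in the first sum, since $n'+\mathbf 1$ lies in the padding. So $A_1g=0$ forces $g(n_*)=0$, and then $g=0$. This holds for complex $g$ as well. Hence $A_1$ has full column rank, and so does $wA_1+A_0+w^{-1}A_{-1}$ for all but finitely many $w$. Thus $Y$ is almost surely regular. ∎

## 5. Random initialization

Theorem 1 does not say how likely the trap is to be entered. A common way to start a phasing algorithm is to attach random phases to the measured magnitudes:
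$$X_0=|F|\,v, \tag{8}$$
where the $v(z)$, $z\in\mathcal L$, are uniform on the unit circle and independent of each other and of the mask. With fine sampling such an array is nearly a ghost. We show that the sector projection itself then drives the iteration into the trap.

**Theorem 2.** *Let $a+b\in\{0,1/2\}$, $4/5\le\beta<1$ and $\eta>0$. There is a constant $C(\beta,\eta)$ with the following property. If $f\ne0$ and*
$$|\mathcal L|\ge C(\beta,\eta)\,|\mathcal N|^7,$$
*then, with probability at least $1-\eta$ over the mask and the initial phases, the HPR orbit of (8) satisfies $\mathcal EX_k=0$ for all $k\ge4$ and is eventually periodic with period two.*

**Remark 5.** This includes HPR with positivity and $\beta=0.9$, the algorithm of the numerical example in [2], though at a far higher sampling rate. We have not optimized the exponent 7.

**Proof.** Normalize $\|F\|=1$, and write $\nu=|\mathcal N|$, $m=|\mathcal L|$ and $Y=X_0$. Constants $C,c>0$ depend only on $\beta$. HPR reads
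$$X_{k+1}=X_k-\beta Y_k+D_k,\qquad Y_k=P_mX_k, \tag{9}$$
with
$$D_k=\beta\,\mathcal EX_k=P_o((1+\beta)Y_k-X_k).$$
For the two sectors considered, $V$ has an orthonormal basis of at most $2\nu$ vectors, each a unimodular multiple of a character $z^n$, in which $K$ is the nonnegative orthant. "Coordinates" refer to this basis. The map $P_o$ takes the positive part of each coordinate.

We study the *truncated* iteration, in which $D_k$ is replaced by $0$ for $k\ge4$. It suffices to show that, along this iteration, all coordinates of $(1+\beta)Y_k-X_k$ are negative for $k\ge4$, for then it is the true iteration.

*Step 1: one frequency.* If all $D_k$ were zero we would have $X_k=s_kY$, where
$$s_0=1,\qquad s_k=1-\beta\ \ (k\text{ odd}),\qquad s_k=1-2\beta\ \ (k\ge2\text{ even}).$$
Let $\sigma_k=\operatorname{sgn}s_k$ and $\Pi G=(G-v^2\overline G)/2$. At each frequency, subtracting $\beta Y_k$ keeps $X_k$ on the same line through the origin, so only the $D_k$ can turn that line. The linearization of (9) in the $D_k$ is therefore
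$$\widetilde Y_k=\sigma_k\Big(Y+\sum_{j<k}\frac{\Pi D_j}{s_{j+1}}\Big),\qquad \widetilde X_{k+1}=\widetilde X_k-\beta\widetilde Y_k+D_k,\qquad \widetilde X_0=Y .$$
We claim that, at any frequency, for arbitrary inputs with $|D_j|\le\delta$ and $D_j=0$ for $j\ge4$,
$$|Y_k-\widetilde Y_k|+|X_k-\widetilde X_k|\le C\delta\min(1,\delta/|F|)\le C\delta^{9/5}|F|^{-4/5}\quad\text{for all }k. \tag{10}$$
If $\delta\le c|F|$, this is Taylor's formula for $k\le5$, since no $s_k$ is zero. From $k=4$ on, both sequences have period two, because $0<|X_4|<\beta|F|$. If $\delta>c|F|$, all four quantities are $O(\delta)$. Indeed, the linearized sequences are still periodic from $k=4$ on, and $|X_{k+1}|\le\max(|X_k|,\beta|F|)$ for $k\ge4$.

*Step 2: one coordinate.* Replacing $P\Pi P$ by $P/2$ decouples the coordinates. A coordinate with initial value $x_0=\xi$ then obeys
$$\begin{aligned} y_k&=\sigma_k\Big(\xi+\sum_{j<k}\frac{d_j}{2s_{j+1}}\Big), & q_k&=(1+\beta)y_k-x_k,\\ d_k&=\max(q_k,0), & x_{k+1}&=x_k-\beta y_k+d_k. \end{aligned}\tag{11}$$
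We claim that
$$q_k\le-c|\xi|\qquad(k\ge4). \tag{12}$$

Suppose first that $0<x_k<(1+\beta)y_k$ at some odd time $k$. Then $0<d_k<(1+\beta)y_k$, and
$$x_{k+1}=y_k,\qquad y_{k+1}=-y_k+\frac{d_k}{2(2\beta-1)}.$$
Hence
$$q_{k+1}<\Big(\frac{(1+\beta)^2}{2(2\beta-1)}-2-\beta\Big)y_k<0,$$
because $3\beta^2+4\beta-5>0$ for $\beta\ge4/5$. Next,
$$q_{k+2}=-y_{k+1}-y_k=-\frac{d_k}{2(2\beta-1)}<0 .$$
Thereafter these two negative values of $q$ alternate.

By positive homogeneity it remains to treat $\xi=\pm1$. For $\xi=1$,
$$d_0=\beta,\qquad x_1=1,\qquad y_1=1+\frac{\beta}{2(1-\beta)},$$
so the argument above applies at $k=1$. For $\xi=-1$,
$$d_0=d_1=0,\qquad d_2=2-\beta,\qquad x_3=1,\qquad y_3=\frac{\beta}{2(1-\beta)}\ge2,$$
so it applies at $k=3$. This proves (12).

*Step 3: the good event.* For $\lambda\ge1$, the following hold together with probability at least $1-C/\lambda-C\nu^{3/2}m^{-1/2}$:

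(A) $\|PY\|\le r:=\lambda\sqrt{\nu/m}$.

(B) $\|P\Pi P-P/2\|\le\lambda\nu/\sqrt m$.

(C) Every coordinate $\xi$ of $Y$ satisfies $|\xi|\ge1/(\lambda\nu\sqrt m)$.

(D) The average of $|F|^{-4/5}$ over $\mathcal L$ is at most $\lambda$.

Each Fourier coefficient of $Y$ or of $v^2$ has second moment $1/m$. This gives (A) and (B) by Markov's inequality, using the Hilbert–Schmidt norm for (B).

Given the mask, $\xi$ is a sum of independent centered terms with total variance $1/(2m)$. Since $|F|\le\sqrt\nu$, the Berry–Esseen error is $O(\sqrt{\nu/m})$. A union bound gives (C).

For (D) it suffices to show $\mathbb P(|F(z)|<t)\le Ct$. In law, $F(z)=\sum c_nu(n)$ with $c_n\ge0$ and $\sum c_n^2=1$. If some $c_n^2\ge1/8$, the bound follows by conditioning on the other terms. Otherwise use the Bessel function bound $|J_0(s)|\le(1+cs^2)^{-1/4}$. By Bernoulli's inequality, the characteristic function of $F(z)$ at radius $s$ has modulus
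$$\prod_n|J_0(c_ns)|\le(1+cs^2/8)^{-2}.$$
This is integrable over the plane, so $F(z)$ has a uniformly bounded density.

*Step 4: comparison.* Fix $\lambda$ so that $C/\lambda<\eta/2$, and work on the good event. Suppose that the inputs $D_j$ used so far satisfy $\|D_j\|\le Cr$. They lie in $V$, so $|D_j|\le C\sqrt\nu\,r$ at every frequency.

A coordinate of an array is bounded by the average modulus of that array over $\mathcal L$. By (10), (B) and (D), the coordinates of $Y_k$ therefore obey the first equation of (11) up to an error $CE$, where
$$E=\lambda(\sqrt\nu\,r)^{9/5}+\frac{\lambda\nu r}{\sqrt m}.$$
This error satisfies
$$E\,\nu\sqrt m\le\lambda^3\big[(\nu^7/m)^{2/5}+(\nu^5/m)^{1/2}\big]. \tag{13}$$

For $k\le3$ the other equations of (11) hold exactly, and they are Lipschitz. Hence the coordinates of $D_k$ are within $CE$ of the values $d_k$ of the scalar model. Since $|d_k|\le C|\xi|$, (A) and (13) give
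$$\|D_k\|\le Cr+C\sqrt\nu\,E\le C'r .$$
This closes the induction over $k=0,1,2,3$.

For $k\ge4$, the linearized sequence and the scalar model both have period two, and (10) is uniform in $k$. So every coordinate of $(1+\beta)Y_k-X_k$ is within $CE$ of its model value $q_k$, for all $k\ge4$. By (12) and (C), that coordinate is at most
$$-\frac{c}{\lambda\nu\sqrt m}+CE,$$
which is negative by (13) once $m/\nu^7$ is large enough.

The truncated iteration is thus the true one, and $X_{k+1}=X_k-\beta P_mX_k$ for $k\ge4$. At each frequency the modulus drops by $\beta|F|$ per step until it is at most $\beta|F|$. After at most one more step the value has period two. ∎

## 6. Conclusions

For coded-aperture phasing with positivity, the absence of false fixed points does not give convergence from almost every starting point. For every rank-2 object and almost every mask, DR and HPR with $\beta>0$ have an open set of two-cycles. The same holds for every sector of opening less than $\pi$ under condition (R), and stable two-cycles persist for the DM parameters of Theorem 1. A convergence theorem for these schemes must therefore restrict the initial point.

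There is no conflict with the numerical successes reported in [2, 5]. We have not estimated the size of the trap at the minimal sampling rate, and it may be very small. Theorem 2 requires very fine sampling, and it does not concern initial guesses confined to the frame. The trap is also easy to detect, since the estimate vanishes there while every step has length $\beta\|F\|$.

Three cases are not covered: the half-plane $a+b=1$, where $K^+$ is empty; complex objects that meet all four border lines on the minimal grid; and parameters outside the range of Theorem 1. The last case includes Elser's choice with small $\beta$, which our argument does not exclude as a candidate for convergence from almost every starting point.
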